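# Which Coupling Matrices Can a Split-Spectrum Distributed Observer Use?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the split-spectrum distributed observer for a continuous-time linear system, each agent multiplies its disagreement with its neighbors by the orthogonal projection on its unobservable space. This paper determines what can replace that projection. The candidates are all rules, continuous or not, which assign to each subspace a matrix with image in that subspace. A rule works if high gain yields every convergence rate for every jointly observable system. Three results are proved for strongly connected graphs and state dimension at least three. First, if the agents' individual rules work on even one fixed graph, their kernels are the complements defined by one common positive, possibly nonsymmetric, bilinear form. Second, a rule shared by all agents works for every network size and every average dwell time exactly when its matrices are self-adjoint and positive semidefinite for one inner product and map onto the given subspaces. Third, a shared rule works for every network size under arbitrary switching, with a gain independent of the switching signal, exactly when it consists of positive multiples of the orthogonal projections of one inner product.

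## I. Introduction

A distributed observer enables each of $m$ networked agents to recover the state of $\dot x=Ax$ although agent $i$ measures only $y_i=C_ix$. In a simple design which grew out of [1]–[3], each agent estimates by itself the part of the state it can observe, and consults its neighbors only about the remainder. It does so by passing a consensus term through the orthogonal projection on its unobservable space.

Wang, Liu and Morse [4] showed that this observer attains any rate over switching strongly connected graphs if there is a dwell time or an average dwell time, or if the weights are doubly stochastic. The design is developed further in [5] under the name "split-spectrum". Later work treats jointly connected graphs for restricted classes of systems [6], [7], and random networks [8].

The estimation problem does not refer to an inner product, but the observer does, and all agents tacitly use the same one. It is observed in [7] that a good common choice of coordinates can simplify the analysis. The question here is the converse. Must the agents share a geometry, must it be Euclidean, and must the coupling matrices be projections? This question does not appear to have been considered.

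Suppose that the state dimension is at least three, and that an agent's coupling matrix depends only on its unobservable space and maps into that space. Suppose also that the observer must attain every rate for every jointly observable system. The answers are then as follows.

| Networks to be handled | What is forced |
|---|---|
| Any one fixed strongly connected graph, each agent with its own rule | One common positive bilinear form determines all kernels (Theorem 1) |
| All sizes, with average dwell time or doubly stochastic weights, one shared rule | The form is an inner product, and the couplings are self-adjoint and positive on the unobservable spaces (Theorem 2) |
| All sizes, with arbitrary switching, one shared rule | The couplings are positive multiples of orthogonal projections (Theorem 3) |

Every positive form occurs in the first row, and the conditions in the other two rows are also sufficient. Thus the three switching regimes of [4] admit exactly the same rules. Unrestricted switching, which [4] does not cover, singles out the coupling used in [4], up to coordinates and scalar gains.

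The necessity statements are the main contribution. For sufficiency in Theorem 3, the closest earlier result is that of Shi, Anderson and Helmke [9], who proved convergence of the projected consensus flow (the case $A=0$) without a dwell time. The proof below covers every $A$ and gives an explicit gain. It uses sorted sums with geometric weights, a device taken from [10].

Two geometric results are related. The Blaschke–Kakutani theorem [11] characterizes Euclidean norms, in dimension at least three, by the existence of contractive projections. Plevnik and Šemrl [12] describe pairs of bijections of the closed subspaces of a Hilbert space which preserve complementarity in both directions. Here no norm is given, no map is assumed bijective, and stability supplies an implication in one direction only.

### A. Projections

A prime denotes transposition, $|\cdot|$ is the Euclidean norm, and $P_{\mathcal V}$ is the orthogonal projection on a subspace $\mathcal V\subset\mathbb R^n$. Suppose that $\operatorname{im}F\subset\mathcal V$ and that the restriction $M$ of $F$ to $\mathcal V$ is invertible. Then $\mathbb R^n=\mathcal V\oplus\ker F$ and $F=M\Pi$, where $\Pi$ is the projection on $\mathcal V$ along $\ker F$. If the columns of $V$ form a basis of $\mathcal V$, there is a unique $U$ with

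$$\Pi=VU',\qquad U'V=I,\qquad \operatorname{im}U=(\ker F)^\perp. \tag{1}$$

A square matrix $B$ is called *positive* if $B+B'$ is positive definite.

## II. Problem

There are $m\ge2$ agents, which sense the system

$$\dot x=Ax,\qquad y_i=C_ix,\qquad x\in\mathbb R^n,\quad i=1,\dots,m. \tag{2}$$

The unobservable space of $(C_i,A)$ is written $\mathcal V_i$, and it may be $0$ or $\mathbb R^n$. The system is assumed *jointly observable*, meaning that $\bigcap_i\mathcal V_i=0$.

Let $\mathcal P$ index the strongly connected directed graphs on $m$ vertices with self-arcs at all vertices. In graph $p$, agent $i$ hears a set $\mathcal N_i(p)$ of $m_i(p)$ agents, itself included. The stochastic matrix $S(p)$ has entries $s_{ij}(p)=1/m_i(p)$ for $j\in\mathcal N_i(p)$, and zero entries elsewhere. The *directed ring* has $\mathcal N_i=\{i,i+1\}$, with labels taken modulo $m$.

A switching signal is a right-continuous, piecewise-constant map $\sigma:[0,\infty)\to\mathcal P$. For $\tau_D,N_0>0$, the set $\mathcal S_{ave}(\tau_D,N_0)$ consists of the signals with at most $N_0+(t-\tau)/\tau_D$ switches in each interval $(\tau,t]$. Signals with dwell time $\tau_D$ belong to $\mathcal S_{ave}(\tau_D,1)$.

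The problem is to find all ways of choosing each agent's coupling matrix from $\mathcal V_i$ alone so that the following observer can be made arbitrarily fast.

## III. The Observer

Agent $i$ runs

$$\dot x_i=(A+K_iC_i)x_i-K_iy_i-gF_i\sum_j s_{ij}(\sigma(t))(x_i-x_j). \tag{3}$$

A *rule* is any map $F$ from the subspaces of $\mathbb R^n$ to real $n\times n$ matrices such that $\operatorname{im}F(\mathcal V)\subset\mathcal V$. Agent $i$ has a rule $F^i$ and sets $F_i=F^i(\mathcal V_i)$. The observer of [4] corresponds to $F^i(\mathcal V)=P_{\mathcal V}$.

The image condition says that neighbors do not affect what an agent can observe unaided. This is what splits the spectrum. Designs with nonsingular couplings, such as [13], are outside the scope of this paper.

**Definition.** The rules $F^1,\dots,F^m$ *work* on a set $\mathcal S$ of switching signals if the following holds. For every jointly observable system (2) and every $\lambda>0$, there are matrices $K_i$ and a number $g_0>0$ such that $x_i(t)-x(t)=O(e^{-\lambda t})$ for all $i$, all $g\ge g_0$, all $\sigma\in\mathcal S$ and all initial states.

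Working on a graph means working on the corresponding constant signal. A single rule works if it does so when every agent uses it. These properties are unaffected by a common change of state coordinates.

## IV. Analysis

The errors $e_i=x_i-x$ satisfy

$$\dot e_i=(A+K_iC_i)e_i-gF_i\sum_js_{ij}(\sigma)(e_i-e_j).$$

The space $\mathcal E=\mathcal V_1\times\dots\times\mathcal V_m$ is invariant. On it the dynamics do not involve the $K_i$:

$$\dot z_i=Az_i-g(\Lambda_\sigma z)_i,\qquad (\Lambda_pz)_i=F_i\sum_js_{ij}(p)(z_i-z_j). \tag{4}$$

Modulo $\mathcal V_i$, the error $e_i$ evolves under the map induced by $A+K_iC_i$. The induced pair is observable, so $K_i$ can make this part decay faster than $e^{-\lambda t}$. By variation of constants, as in [4], the rules therefore work if for all large $g$ the transition matrix of (4) is bounded by a constant times $e^{-\lambda(t-\tau)}$.

In the other direction, every list of subspaces with zero intersection arises from a jointly observable system: take $A=0$ and $\ker C_i=\mathcal V_i$. Hence:

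> **(H)** If the rules work on graph $p$, then $-\Lambda_p$ is Hurwitz for every list $\mathcal V_1,\dots,\mathcal V_m$ with zero intersection.

Apply (H) with $\mathcal V_i=\mathcal V$ and all other spaces zero. Then $\Lambda_p$ is $1-s_{ii}>0$ times the restriction $M^i(\mathcal V)$ of $F^i(\mathcal V)$ to $\mathcal V$. So for rules which work on some graph, $-M^i(\mathcal V)$ is Hurwitz, and $F^i(\mathcal V)=M^i(\mathcal V)\Pi^i(\mathcal V)$ as in Section I-A.

The sufficiency proofs use one estimate. Let $\nu>0$ be the least eigenvalue of $\sum_i(I-P_{\mathcal V_i})$. For $z\in\mathcal E$ and $p\in\mathcal P$,

$$E_p(z):=\sum_i\sum_{j\in\mathcal N_i(p)}|z_i-z_j|^2\ \ge\ \frac{\nu}{m^2}\max_k|z_k|^2. \tag{5}$$

Indeed, $\nu|z_k|^2\le\sum_i\operatorname{dist}(z_k,\mathcal V_i)^2\le\sum_i|z_k-z_i|^2$. Each term of the last sum is at most $mE_p(z)$, by the Cauchy–Schwarz inequality along a path.

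### A. Rules which work on one fixed graph

**Theorem 1.** *Let $n\ge3$. If the rules $F^1,\dots,F^m$ work on some strongly connected graph, then there is a positive matrix $B$, unique up to a positive factor, such that for all $i$ and $\mathcal V$,*

$$\ker F^i(\mathcal V)=\{x:\ v'Bx=0\text{ for all }v\in\mathcal V\}. \tag{6}$$

*Conversely, for every positive $B$, the rule $F(\mathcal V)=P_{\mathcal V}B$ satisfies (6) and works on every connected undirected graph.*

The proof rests on two lemmas. The first removes the graph from the problem.

**Lemma 1.** *Suppose that the rules work on some graph. Let $i\ne k$ and $\mathcal V_i\cap\mathcal V_k=0$, and factor $\Pi^i(\mathcal V_i)$ and $\Pi^k(\mathcal V_k)$ as in (1). Then*

$$\det\big([\,U_i\ \ U_k\,]'[\,V_i\ \ V_k\,]\big)>0. \tag{7}$$

*In particular, $\operatorname{im}U_i\cap\operatorname{im}U_k=0$.*

**Proof.** Give every other agent $j$ the space $\mathbb R^n$, with $U_j=V_j=I$. Put $L=I-S$. In the chosen bases,

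$$\Lambda=\operatorname{diag}(M_j)\,Z,\qquad Z=\operatorname{diag}(U_j')\,(L\otimes I_n)\operatorname{diag}(V_j).$$

By (H), $\det\Lambda$ and all $\det M_j$ are positive. Hence $\det Z>0$.

Let $S_0$ be the principal submatrix of $S$ belonging to the other agents, which is empty if $m=2$. By strong connectivity its spectral radius is less than one. Thus $\det(I-S_0)>0$ and $(I-S_0)^{-1}=\sum_{l\ge0}S_0^l$.

The Schur complement of $I-S_0$ in $L$ has zero row sums. Its off-diagonal entries are negative, by this series and strong connectivity. It therefore equals $\begin{bmatrix}a&-a\\-b&b\end{bmatrix}$ with $a,b>0$, and

$$\det Z=\det(I-S_0)^n\,\det\begin{bmatrix}aI&-aU_i'V_k\\-bU_k'V_i&bI\end{bmatrix}.$$

Removing the factors $a,b$ and conjugating by $\operatorname{diag}(I,-I)$ gives (7). ∎

The second lemma derives linearity from sign information, with no regularity assumed.

**Lemma 2.** *Let $n\ge3$. Let $u$ and $\psi$ be odd maps from the unit sphere of $\mathbb R^n$ to $\mathbb R^n$ such that*

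$$(c'v)\,\psi(c)'u(v)>0\quad\text{whenever }c'v\ne0. \tag{8}$$

*Then there is a nonsingular $T$ such that $u(v)$ is parallel to $Tv$ for every $v$.*

**Proof.** The plan is to construct a continuous left inverse of $u$ and show that it is projective.

*Step 1: independence.* Vectors $a_1,\dots,a_l$ are linearly independent exactly when $(a_1'w,\dots,a_l'w)$ takes all $2^l$ strict sign patterns as $w$ varies. Indeed, a nontrivial linear relation forbids any pattern which agrees with the signs of its nonzero coefficients. By (8), both $\psi$ and $u$ therefore preserve linear independence.

Choose a dense subset $D=-D$ of the sphere in which any $n$ distinct points, no two antipodal, are independent. Such a set is built one antipodal pair at a time, avoiding finitely many proper subspaces at each stage. For each $w\neq0$, only finitely many $c\in D$ then satisfy $\psi(c)'w=0$.

*Step 2: the inverse.* For $w\ne0$ put

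$$X(w)=\{c\in D:\psi(c)'w>0\}.$$

This set contains no antipodal pair. Suppose that its convex hull contains $0$. By Carathéodory's theorem and the choice of $D$, there is a relation $\sum_{k=0}^n\alpha_kc_k=0$ in which all $\alpha_k>0$ and the $c_k\in X(w)$ span $\mathbb R^n$.

As $v$ ranges over $\mathbb R^n$, the vectors $(c_k'v)_k$ fill the hyperplane $\alpha^\perp$. They thus take every nonconstant strict sign pattern. By (8), the $\psi(c_k)$ realize these patterns too, and they realize the two constant patterns at $\pm w$. This makes $n+1$ vectors of $\mathbb R^n$ independent, which is impossible.

By separation, there is a unit vector $f(w)$ with

$$c'f(w)\ge0\quad\text{for all }c\in X(w). \tag{9}$$

If $c\in D$ and $c'f(w)>0$, then $-c\notin X(w)$. By Step 1, all but finitely many such $c$ lie in $X(w)$. So $X(w)$ is dense in the hemisphere centered at $f(w)$, and (9) determines $f(w)$ uniquely.

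Uniqueness shows that $f$ is odd, that it is constant on rays, and that $f(u(v))=v$. It also gives continuity. Suppose that $w_k\to w\neq0$ and $f(w_k)\to v$. Each $c\in X(w)$ eventually lies in $X(w_k)$, so $c'v\ge0$. Hence $v=f(w)$.

*Step 3: spans.* Suppose that $f(w_1),\dots,f(w_l)$ are independent and $w=\sum_k\alpha_kw_k\ne0$. The claim is that $f(w)$ lies in the span of the $f(w_k)$. After dropping terms and changing signs, assume that all $\alpha_k>0$.

The open cone $O=\{c:c'f(w_k)>0\text{ for all }k\}$ is nonempty. All but finitely many points of $D\cap O$ lie in every $X(w_k)$, and hence in $X(w)$. Thus $c'f(w)\ge0$ throughout $O$. Since $O$ is invariant under translation by any vector orthogonal to all the $f(w_k)$, every such vector is orthogonal to $f(w)$. This proves the claim.

*Step 4: linearity.* Let $\xi_1,\dots,\xi_n$ be the standard basis and let $\xi_0=n^{-1/2}\sum_{k=1}^n\xi_k$. By Step 1, any $n$ of $u(\xi_0),\dots,u(\xi_n)$ are independent. So there is a nonsingular $T$ with $T\xi_k$ parallel to $u(\xi_k)$ for $0\le k\le n$.

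The map $w\mapsto f(Tw)$ induces a continuous map of projective space which fixes these $n+1$ points. By Step 3, it sends every subspace spanned by fixed points into itself. Whenever such subspaces meet in a single point, that point is therefore fixed.

Now use the classical Möbius net construction [14]. Write $\langle\cdot\rangle$ for span. For distinct $j,k,l\in\{1,\dots,n\}$ and real $a$,

$$\begin{aligned}
\langle\xi_j+\xi_k\rangle&=\langle\xi_j,\xi_k\rangle\cap\langle\xi_r:0\le r\le n,\ r\ne j,k\rangle,\\
\langle\xi_j-\xi_k\rangle&=\langle\xi_j,\xi_k\rangle\cap\langle\xi_j+\xi_l,\ \xi_k+\xi_l\rangle,\\
\langle\xi_j+a\xi_k+\xi_l\rangle&=\langle\xi_j+a\xi_k,\ \xi_l\rangle\cap\langle\xi_j+\xi_l,\ \xi_k\rangle,\\
\langle\xi_j+(a\pm1)\xi_k\rangle&=\langle\xi_j,\xi_k\rangle\cap\langle\xi_j+a\xi_k+\xi_l,\ \xi_l\mp\xi_k\rangle.
\end{aligned}$$

These identities, their versions with $j$ and $k$ exchanged, and Euclid's algorithm show that all rational points of $\langle\xi_j,\xi_k\rangle$ are fixed.

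A rational point $(1,a_2,\dots,a_n)$ is the intersection over $k\ge2$ of the hyperplanes spanned by $\xi_1+a_k\xi_k$ and the $\xi_l$ with $l\ge2$, $l\neq k$. So it is fixed too. By continuity every point is fixed. Taking $w=T^{-1}u(v)$ shows that $v$ is parallel to $T^{-1}u(v)$. ∎

**Proof of Theorem 1.** For unit vectors $v$ and $c$, write

$$\Pi^1(\langle v\rangle)=v\,u(v)',\qquad \Pi^2(c^\perp)=I-\psi(c)c'.$$

The maps $u$ and $\psi$ are odd, and $u(v)'v=1$. If $c'v\ne0$, Lemma 1 applies to $\langle v\rangle$ and $c^\perp$. The determinant in (7) is then

$$1-u(v)'\big(I-\psi(c)c'\big)v=(c'v)\,\psi(c)'u(v).$$

So (8) holds, and Lemma 2 provides $T$. Since $u(v)'v=1$, the form $v'Tv$ never vanishes on the sphere. After a change of sign if necessary, $B=T'$ is positive.

Let $k\ne1$, let $\mathcal V$ be any subspace, and put $\mathcal U=(\ker F^k(\mathcal V))^\perp$. If $v\notin\mathcal V$, then Lemma 1 for agents $1$ and $k$ gives $Tv\notin\mathcal U$. Hence $\mathcal U\subset T\mathcal V$, and equality holds because the dimensions agree. This is (6) for $k\ne1$. In particular (6) holds for the lines of agent 2, so the same argument with agent 2 in place of agent 1 gives (6) for agent 1.

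If $\tilde B$ also satisfies (6), then $\tilde B'v$ is parallel to $B'v$ for all $v$. Thus $\tilde B$ is a multiple of $B$.

For the converse, $P_{\mathcal V}B$ clearly has the kernel in (6). On an undirected graph let $Y=\sum_im_i|z_i|^2$. Along (4),

$$\dot Y\le2\|A\|Y-g\sum_i\sum_{j\in\mathcal N_i}(z_i-z_j)'B(z_i-z_j).$$

By (5) and the positivity of $B$, the right side is at most $-2\lambda Y$ for all large $g$. ∎

**Corollary 1.** *Let $n\ge3$, and let agent $i$ project orthogonally with respect to its own inner product $x'H_iy$. These rules work on a given strongly connected graph if and only if the $H_i$ are all proportional.*

**Proof.** By (6), each $H_i$ is a multiple of $B$. Conversely, proportional inner products give the observer of [4] in suitable coordinates. ∎

The obstruction (7) is easy to meet, even in the plane. Let $A$ have eigenvectors $(1,1)'$ and $(1,2)'$, and let $C_1=[1\ \ {-1}]$ and $C_2=[2\ \ {-1}]$. Take $H_1=I$ and $H_2=\operatorname{diag}(4,1)$, so that the two agents differ only by a factor of two in the unit of the first state variable. Then

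$$\Lambda=\frac12\begin{bmatrix}1&-3/2\\-3/4&1\end{bmatrix}.$$

Its determinant is negative, so the observer is unstable for all large $g$.

### B. Rules which work with a dwell time or an average dwell time

From here on all agents use the same rule.

**Theorem 2.** *For $n\ge3$, the following properties of a rule $F$ are equivalent.*

1. *$F$ works on every directed ring.*
2. *$F$ works on $\mathcal S_{ave}(\tau_D,N_0)$ for all $m$, $\tau_D$ and $N_0$.*
3. *For all $m$, $F$ works on the set of signals for which $S(\sigma(t))$ is always doubly stochastic.*
4. *There is an inner product on $\mathbb R^n$ for which every $F(\mathcal V)$ is self-adjoint and positive semidefinite with image $\mathcal V$.*

Working on all fixed graphs and working with every dwell time lie between properties 1 and 2, so they are equivalent to these as well.

The proof uses long rings to bound a loop gain, an idea familiar from vehicle platoons [15]. For a rule with property 1, define

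$$G_{\mathcal V}(s)=\big(I+sM(\mathcal V)^{-1}\big)^{-1}\Pi(\mathcal V),\qquad\operatorname{Re}s\ge0.$$

**Lemma 3.** *Let $F$ work on every directed ring. Let $\mathcal V_1=\langle v\rangle,\mathcal V_2,\dots,\mathcal V_l$ have zero intersection, where $v\neq0$, and define the scalar $h(s)$ by*

$$G_{\mathcal V_1}(s)\cdots G_{\mathcal V_l}(s)v=h(s)v.$$

*Then $|h(s)|\le1$ for $\operatorname{Re}s\ge0$.*

**Proof.** Repeat the list $k$ times around a ring of $kl$ agents. The equation $-\Lambda z=(s/2)z$ is equivalent to $z_i=G_{\mathcal V_i}(s)z_{i+1}$ for all $i$. If $h(s)^k=1$, it has a solution with $z_1=v$. By (H), no value of $h$ in the closed right half-plane is therefore a root of unity.

The function $h$ is rational, has no poles in that half-plane, and vanishes at infinity. Unless $h\equiv0$, it maps the open half-plane onto an open connected set which meets the open unit disk. This set misses the unit circle, because the roots of unity are dense in the circle. It therefore lies inside the disk, and the bound extends to the imaginary axis by continuity. ∎

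**Proof of Theorem 2.** A constant ring signal belongs to the sets in properties 2 and 3. Each of these thus implies property 1.

*Property 1 implies property 4.* Take $B$ from Theorem 1, and choose coordinates in which $B=I+J$ with $J'=-J$. For a unit vector $v$, one has $F(\langle v\rangle)=\gamma(v)vv'B$ with $\gamma(v)>0$.

Let $a,b$ be orthonormal, let $l\ge3$ and $\delta=2\pi/l$, and put $v_k=a\cos k\delta+b\sin k\delta$. Lemma 3 for the lines $\langle v_1\rangle,\dots,\langle v_l\rangle$ gives

$$1\ge h(0)=\prod_{k=1}^lv_k'Bv_{k+1}=(\cos\delta+a'Jb\,\sin\delta)^l.$$

As $l\to\infty$ the right side tends to $e^{2\pi a'Jb}$, so $a'Jb\le0$. The same holds with $-b$ in place of $b$. Hence $J=0$, and $\Pi(\mathcal V)=P_{\mathcal V}$ for every $\mathcal V$.

Next fix $\mathcal V\neq0$, and let $W=M(\mathcal V)^{-1}$. Take a unit vector $v\in\mathcal V$ and a unit vector $\tilde v$ at a small angle $\epsilon>0$ from $v$. Consider the list consisting of $\langle v\rangle$, then $N$ copies of $\mathcal V$, then $\langle v\rangle$ and $\langle\tilde v\rangle$. For this list,

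$$h(s)=\frac{\gamma(v)^2\,\gamma(\tilde v)\cos^2\epsilon}{(s+\gamma(v))^2(s+\gamma(\tilde v))}\;v'(I+sW)^{-N}v.$$

Set $s=\mathrm it/N$ with $t$ real. Let $N\to\infty$, and afterwards let $\epsilon\to0$. Lemma 3 yields

$$1\ge|v'e^{-\mathrm itW}v|^2=1+t^2\big((v'Wv)^2-v'W^2v\big)+O(t^4).$$

Write $W=W_s+W_a$ for the symmetric and skew-symmetric parts of $W$ on $\mathcal V$. Then

$$(v'W_sv)^2\le v'W^2v=|W_sv|^2-|W_av|^2.$$

If $v$ is an eigenvector of $W_s$, this forces $W_av=0$. Such vectors span $\mathcal V$, so $W$ is symmetric. Its eigenvalues have positive real parts, and property 4 follows.

*Property 4 implies properties 2 and 3.* Choose coordinates in which the inner product is the standard one, and let $W_i=M(\mathcal V_i)^{-1}$. Let $\alpha(p)$ be the positive probability vector with $\alpha(p)'S(p)=\alpha(p)'$, and put $Y_p=\sum_i\alpha_i(p)z_i'W_iz_i$. Note that

$$2z_i'(z_j-z_i)=|z_j|^2-|z_i|^2-|z_i-z_j|^2. \tag{10}$$

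The terms $|z_j|^2-|z_i|^2$ cancel when summed with the weights $\alpha_is_{ij}$. So while $\sigma=p$,

$$\dot Y_p=2\sum_i\alpha_iz_i'W_iAz_i-g\sum_{i,j}\alpha_is_{ij}|z_i-z_j|^2\le(\beta-g\eta)Y_p.$$

By (5) and the finiteness of $\mathcal P$, the constants $\beta$ and $\eta>0$ can be taken independent of $p$ and $g$.

Choose $\kappa\ge1$ with $Y_p\le\kappa Y_q$ for all $p,q$. As in [16], for $\sigma\in\mathcal S_{ave}(\tau_D,N_0)$,

$$Y_{\sigma(t)}(z(t))\le\kappa^{N_0}e^{(\beta-g\eta+\tau_D^{-1}\ln\kappa)(t-\tau)}\,Y_{\sigma(\tau)}(z(\tau)).$$

Taking $g$ large gives property 2. All doubly stochastic $S(p)$ have the same $\alpha(p)$, and hence the same $Y_p$, which gives property 3. ∎

### C. Rules which work under arbitrary switching

Let $\mathcal S_*$ be the set of periodic signals for three agents which alternate between the undirected paths $1-3-2$ and $3-1-2$.

**Theorem 3.** *For $n\ge3$, the following properties of a rule $F$ are equivalent.*

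1. *For all $m$, $F$ works on the set of all switching signals.*
2. *$F$ works on every directed ring and on $\mathcal S_*$.*
3. *There is an inner product on $\mathbb R^n$ for which every $F(\mathcal V)$ is a positive multiple of the orthogonal projection on $\mathcal V$.*

One lemma is needed for each nontrivial implication.

**Lemma 4.** *Let $F_i=\gamma_iP_{\mathcal V_i}$ with $0<\gamma_-\le\gamma_i\le\gamma_+$, and put $\theta=\gamma_-/(m\gamma_+)$. If*

$$g\ge\frac{4m^2(\lambda+\|A\|)}{\nu\,\gamma_+\theta^m}, \tag{11}$$

*then for every switching signal and all $t\ge\tau$, the solutions of (4) satisfy*

$$\max_i|z_i(t)|\le\sqrt2\,e^{-\lambda(t-\tau)}\max_i|z_i(\tau)|.$$

**Proof.** Let $q_i=|z_i|^2$. By (10),

$$\dot q_i\le2\|A\|q_i+g\gamma_i\sum_js_{ij}\big(q_j-q_i-|z_i-z_j|^2\big).$$

Let $Y$ be the maximum of $\sum_k\theta^{k-1}q_{i_k}$ over all orderings $(i_1,\dots,i_m)$ of the agents. A decreasing ordering attains this maximum. Since $\theta\le1/2$, one has $\max_iq_i\le Y\le2\max_iq_i$.

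Along a solution, $Y$ is locally Lipschitz. At almost every time, its derivative equals that of any of the sums attaining the maximum. Fix such a time, and relabel the agents so that $q_1\ge\dots\ge q_m$. Then

$$\sum_{i,j}\theta^{i-1}\gamma_is_{ij}(q_j-q_i)=\sum_{k=1}^{m-1}(q_k-q_{k+1})\Big[\sum_{j\le k<i}\theta^{i-1}\gamma_is_{ij}-\sum_{i\le k<j}\theta^{i-1}\gamma_is_{ij}\Big].$$

Because $s_{ii}\ge1/m\ge\theta$, the first sum in brackets is at most

$$\gamma_+(1-\theta)\sum_{i>k}\theta^{i-1}\le\gamma_+\theta^k.$$

By strong connectivity the second sum has a nonzero term, so it is at least $\theta^{k-1}\gamma_-/m=\gamma_+\theta^k$. Every bracket is thus nonpositive.

Each nonzero weight $\theta^{i-1}\gamma_is_{ij}$ is at least $\gamma_+\theta^m$. By (5) and (11),

$$\dot Y\le2\|A\|Y-g\gamma_+\theta^mE_\sigma(z)\le\Big(2\|A\|-\frac{g\nu\gamma_+\theta^m}{2m^2}\Big)Y\le-2\lambda Y.\qquad∎$$

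In particular, the observer of [4] attains the rate $\lambda$ under arbitrary switching among strongly connected graphs once $g\ge4m^{m+2}(\lambda+\|A\|)/\nu$.

The next lemma uses two nearly parallel unobservable lines. On a fixed graph they damp the slowest error mode at second order in their angle. A nonscalar coupling at a third agent lets switching amplify that mode at first order.

**Lemma 5.** *Let $F(\mathcal V)=M(\mathcal V)P_{\mathcal V}$ with every $M(\mathcal V)$ symmetric and positive definite. Suppose that some $M(\mathcal V)$ is not a multiple of the identity. Then there is a jointly observable system with three agents such that, for every $g>0$, some $\sigma\in\mathcal S_*$ gives (4) an unbounded solution.*

**Proof.** *Step 1: the system.* Let $a,b\in\mathcal V$ be orthonormal eigenvectors of $W=M(\mathcal V)^{-1}$ with different eigenvalues. For $0<\phi<\pi/2$, put $v(\phi)=a\cos\phi+b\sin\phi$ and write

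$$F(\langle v(\phi)\rangle)=\gamma(\phi)v(\phi)v(\phi)'.$$

The positive function $\gamma(\cdot)$ may be discontinuous. However, its graph is an uncountable subset of the plane, and so contains one of its own accumulation points $(\phi_0,\gamma_0)$. There is thus a sequence of pairs $(\phi_1,\phi_2)\to(\phi_0,\phi_0)$ with $\gamma(\phi_1),\gamma(\phi_2)\to\gamma_0>0$ and $\epsilon:=\phi_2-\phi_1\ne0$. Exchanging $\phi_1$ and $\phi_2$ gives $\epsilon$ whichever sign is desired. All limits below are taken along this sequence.

Put $v_i=v(\phi_i)$ for $i=0,1,2$, and let $w=(dv/d\phi)(\phi_0)$. Then

$$v_2-v_1=\epsilon w+o(\epsilon),\qquad \omega:=v_0'Wv_0>0,\qquad \chi:=v_0'Ww\ne0.$$

Take $A=0$, $\mathcal V_1=\langle v_1\rangle$, $\mathcal V_2=\langle v_2\rangle$ and $\mathcal V_3=\mathcal V$. This system is jointly observable. Use $v_1$ and $v_2$ to identify $\mathcal E$ with the fixed space $\mathbb R\times\mathbb R\times\mathcal V$.

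*Step 2: the flow on each graph.* Let graph 1 be $1-3-2$ and let graph 2 be $3-1-2$. Their neighbor counts $(m_1,m_2,m_3)$ are $(2,2,3)$ and $(3,2,2)$. With $W_i=M(\mathcal V_i)^{-1}$, define the inner products

$$(z,\tilde z)_p=\sum_im_i(p)z_i'W_i\tilde z_i.$$

Then $(z,\Lambda_p\tilde z)_p$ is the sum of $(z_i-z_j)'(\tilde z_i-\tilde z_j)$ over the two edges of graph $p$. So $\Lambda_p$ is self-adjoint and positive semidefinite for $(\cdot,\cdot)_p$.

Both $\Lambda_p$ and its inner product converge. The limit of $\Lambda_p$ has a one-dimensional kernel, spanned by $r_0=(v_0,v_0,v_0)$. Hence all eigenvalues of $\Lambda_p$ except the smallest stay bounded away from zero.

Consider the vectors

$$r_1=\big(v_1,\ v_2,\ \tfrac12(v_1+v_2)\big),\qquad r_2=(v_1,\ v_2,\ v_1).$$

The third component of $\Lambda_pr_p$ is zero, and the first two are bounded multiples of $1-v_1'v_2=1-\cos\epsilon$. So $\Lambda_pr_p=O(\epsilon^2)$. Expanding $r_p$ in eigenvectors shows that the smallest eigenvalue of $\Lambda_p$ is $O(\epsilon^2)$, and that the component of $r_p$ along the other eigenvectors is $O(\epsilon^2)$.

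Let $R_p$ be the projection on $\langle r_p\rangle$ which is orthogonal for $(\cdot,\cdot)_p$, and let $t_*=|\epsilon|^{-1/2}$. It follows that

$$e^{-t_*\Lambda_p}=R_p+O(|\epsilon|^{3/2}). \tag{12}$$

*Step 3: one period.* The vector $r_2$ is an eigenvector of $R_2R_1$ with eigenvalue

$$\mu=\frac{(r_1,r_2)_1}{(r_1,r_1)_1}\cdot\frac{(r_2,r_1)_2}{(r_2,r_2)_2}.$$

Since $r_1-r_2=(0,0,\epsilon w/2)+o(\epsilon)$,

$$\begin{aligned}\mu&=1-\frac{3\chi\epsilon/2}{4/\gamma_0+3\omega}+\frac{\chi\epsilon}{5/\gamma_0+2\omega}+o(\epsilon)\\&=1-\frac{7\gamma_0\chi}{2(4+3\gamma_0\omega)(5+2\gamma_0\omega)}\,\epsilon+o(\epsilon).\end{aligned}$$

The limit of $R_2R_1$ is a product of two projections on $\langle r_0\rangle$, so it is itself a projection of rank one. Its eigenvalue $1$ is simple, and therefore varies smoothly with the matrix. By (12), $e^{-t_*\Lambda_2}e^{-t_*\Lambda_1}$ has a real eigenvalue $\mu+O(|\epsilon|^{3/2})$.

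Choose the sign of $\epsilon$ so that $\chi\epsilon<0$. Far enough along the sequence this eigenvalue exceeds one. Fix such a system. For any $g>0$, the signal which alternates between the two graphs every $t_*/g$ time units has the period map $e^{-t_*\Lambda_2}e^{-t_*\Lambda_1}$. So (4) has an unbounded solution. ∎

**Proof of Theorem 3.** Property 1 contains property 2. If property 2 holds, Theorem 2 gives coordinates in which $F(\mathcal V)=M(\mathcal V)P_{\mathcal V}$ with every $M(\mathcal V)$ symmetric and positive definite. Since (4) does not depend on the $K_i$, Lemma 5 shows that every $M(\mathcal V)$ is scalar. This is property 3. Finally, property 3 implies property 1 by Lemma 4, applied in orthonormal coordinates. ∎

The three classes of rules are distinct. If $B$ is positive and not symmetric, then $P_{\mathcal V}B$ works on every connected undirected graph. It fails on some directed ring, by Theorem 2 and the uniqueness of $B$. If $H$ is symmetric, positive definite and not scalar, then $P_{\mathcal V}HP_{\mathcal V}$ works with every average dwell time but fails on $\mathcal S_*$.

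The assumption $n\ge3$ is needed in all three theorems. On $\mathbb R^2$ let $\rho(a,b)=(a^4+b^4)^{1/2}$, and define

$$F(0)=0,\qquad F(\mathbb R^2)=I,\qquad F(\langle v\rangle)=\frac{v\,\nabla\rho(v)'}{2\rho(v)}.$$

Then $\nabla\rho(z)'F(\mathcal V)=\nabla\rho(z)'$ for $z\in\mathcal V$. Repeat the proof of Lemma 4 with $q_i=\rho(z_i)$, replacing $|z_i-z_j|^2$ by

$$\rho(z_j)-\rho(z_i)-\nabla\rho(z_i)'(z_j-z_i).$$

By strict convexity, the sum of these terms over the arcs is positive on $\mathcal E\setminus\{0\}$. By homogeneity and compactness it is at least a positive constant times $\max_iq_i$, and $\nabla\rho(z_i)'Az_i$ is at most a constant times $q_i$. So this rule works under arbitrary switching for every $m$.

However, (6) would require $B'(a,b)'$ to be parallel to $(a^3,b^3)'$ for all $(a,b)$. The points $(1,0)$, $(0,1)$ and $(1,1)$ force $B$ to be scalar, and the requirement then fails at $(1,2)$.

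## V. Conclusion

This paper has considered split-spectrum observers whose coupling matrices are chosen from the unobservable spaces alone and must serve every jointly observable system of a given dimension $n\ge3$. One strongly connected graph forces the agents to share a positive bilinear form. For a shared rule, directed rings force the form and the couplings to be symmetric. Switching between two three-agent paths then leaves only positive multiples of orthogonal projections, and these work under arbitrary switching among strongly connected graphs.

The necessity proofs use the system $A=0$, for which every subspace can be an unobservable space. They do not classify rules tailored to one nonscalar $A$, which need to be defined only on its invariant subspaces. That classification remains open.
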